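# LINEAR PROGRAMS OF OPTIMAL WIDTH FOR RISK-AWARE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haskell and Jain reduce a risk-aware Markov decision process (MDP) to a static problem in occupation measures. Accuracy $\epsilon$ in the normalized cost takes order $T^2/\epsilon$ balance equations per state, where $T\approx(1-\gamma)^{-1}\log(1/\epsilon)$ and $\gamma$ is the discount factor. We show that the growth in the horizon can be removed. For $d$ cost functions and $\gamma\ge1/2$, we approximate the set of all achievable cost distributions within Wasserstein distance $\epsilon$ by a linear program with order

$$\frac{1}{\epsilon^{d}(1-\gamma)}\log\Big(1+\frac{1-\gamma}{\epsilon}\Big)\;\le\;\frac1{\epsilon^{d+1}}$$

equations per state. Every feasible point yields an explicit policy. We prove a matching lower bound for all formulations assembled from state-by-state balance equations, even over arbitrary convex cones. The construction rounds both sides of each balance equation with band-limited noise, so that rounding errors do not accumulate. We apply it to expected utility, conditional value-at-risk, multivariate stochastic dominance and chance constraints.

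**Keywords:** Markov decision processes, risk measures, occupation measures, linear programming, stochastic dominance, trigonometric approximation.

**AMS Subject Classification:** 90C40, 90C05, 91B30, 41A46.

## 1. Introduction

Take a finite MDP with discount factor $\gamma$ and one-step costs $c(s,a)\in[0,1]^d$. A policy $\pi$ produces the normalized cost

$$C^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tc(s_t,a_t).$$

The achievable means of $C^\pi$ are described by the classical linear program (LP) in occupation measures. That program has one balance equation per state, however close $\gamma$ is to one. A risk-aware decision maker instead faces

$$\rho^*=\inf_\pi\rho(C^\pi), \tag{1.1}$$

where $\rho$ depends on the whole distribution. We ask how many equations per state are needed to describe the achievable distributions.

Haskell and Jain [9, Theorems 3.5 and 4.4, Section 7] give an answer for $d=1$. They stop at the first time $T$ with $\gamma^T\le\epsilon$, append the time and the running cost to the state, and round the running cost after each step. Since $T$ rounding errors add up, their cost grid has order $T/\epsilon$ points. The number of equations per state, which we call the *width*, is then of order $T^2/\epsilon$. Unbiased random rounding turns the errors into martingale differences and reduces the grid to order $\sqrt T/\epsilon$. Both widths diverge as $\gamma\to1$.

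Our main result, Theorems 4.4 and 4.6, is that for fixed $d$, $\gamma\ge1/2$ and small $\epsilon$, the least width giving Wasserstein accuracy $\epsilon$ has order $\epsilon^{-d}D(\gamma,\epsilon)$, where

$$D(\gamma,\epsilon)=\sum_{t\ge0}\min\Big\{1,\frac{(1-\gamma)\gamma^t}{\epsilon}\Big\}\le\min\Big\{T+1,\frac1\epsilon\Big\}. \tag{1.2}$$

For $\gamma\geq 1/2$, summing the series shows that $D$ has order $(1-\gamma)^{-1}\log(1+(1-\gamma)/\epsilon)$.

| Formulation | Width for $d=1$ | Width for fixed $d$ |
|---|---|---|
| Nearest-point rounding, as in [9] | $T^2/\epsilon$ | $T^{1+d}/\epsilon^d$ |
| Unbiased rounding | $T^{3/2}/\epsilon$ | $T^{1+d/2}/\epsilon^d$ |
| This paper (upper and lower bound) | $D/\epsilon\le\epsilon^{-2}$ | $D/\epsilon^d$ |

The rounding bound in [9] holds on every trajectory. Our main bound is in Wasserstein distance, which controls every weakly continuous risk functional. Some such change is necessary: Proposition 4.7 shows that almost sure accuracy forces the width to diverge as $\gamma\to1$. As in [9], we count the variables and constraints of programs with real coefficients, and we make no claim about optimal running time.

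**Related Literature.** Augmentation by the running cost is developed in [3, 4]. Recent discretizations still round at each step. For conditional value-at-risk (CVaR), the error bound of [17] is proportional to $\gamma/(1-\gamma)$ times the mesh. For distortion risk measures, the bound of [16] is proportional to the horizon times the mesh. Chance constraints are treated by truncation and conservative rounding in [15]. Unbiased rounding is standard in Markov chain approximation [14] and in categorical distributional reinforcement learning [20].

The closest work on avoiding the horizon factor concerns a *fixed* policy. Moments of the cost satisfy exact recursions [21], and [24] gives a Wasserstein guarantee for moment matching that avoids a factor $1/(1-\gamma)$ incurred by quantile methods. In a control problem, one must also show that every feasible point of the finite system comes from a nonanticipating policy. Convergence rates for general moment relaxations of control problems appear in [12, 22].

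Several of our tools are borrowed. Lemma 3.1 is a periodic version of the band-limited quantization principle of Widrow [25]. The kernel in Lemma 3.2 is the classical Fejér–Korovkin, or Jackson, kernel; see [11] for its use in optimization. Smoothing a balance equation is dual to Krylov's smoothing of subsolutions [13]. Our clock was suggested by the fact that trigonometric matrix-exponential distributions [10] can be more concentrated than Markov absorption times of the same order [1]. The lower bound combines a splicing argument, in the spirit of rank bounds for automata [6], with a standard averaging argument for Kolmogorov widths [18].

## 2. Preliminaries

This section fixes the model and defines the formulations that we compare.

**2.1. Discounted MDPs.** The state space $\mathbb S$ and the action sets are finite. The transition kernel is $Q$, the initial distribution is $\nu$, and $\gamma\in(0,1)$. Policies may be randomized and history dependent. A controller with private random memory also defines such a policy: taking the conditional law of its action given the observed history preserves the law of the trajectory.

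We write $|\cdot|$ for the $\ell^1$ norm. The running cost $y_t=(1-\gamma)\sum_{i<t}\gamma^ic(s_i,a_i)$ lies in $[0,1]^d$ and satisfies $|C^\pi-y_t|\le d\gamma^t$.

**2.2. Risk-aware MDPs.** Let $\Lambda$ be the set of laws of $C^\pi$ over all policies. The Wasserstein distance $\mathsf W(\theta,\theta')$ is the minimum of $\mathbb E|X-X'|$ over couplings of $X\sim\theta$ and $X'\sim\theta'$.

**Definition 2.1.** Fix $\gamma$ and $d$. A *local formulation of width $N$* consists of a vector $b\in\mathbb R^N$ and, for each $c\in[0,1]^d$, a convex cone $V_c\ni0$ in a real vector space with three linear maps $A_c,B_c,R_c$. The maps $A_c,B_c$ take values in $\mathbb R^N$, and $R_c$ sends $V_c$ to finite nonnegative measures on $[0,1]^d$. Given an MDP, the formulation has variables $v(s,a)\in V_{c(s,a)}$ and constraints

$$\sum_aA_{c(s',a)}v(s',a)=\nu(s')b+\sum_{s,a}Q(s'|s,a)B_{c(s,a)}v(s,a),\qquad s'\in\mathbb S. \tag{2.1}$$

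The *output* of a feasible point is $\theta=\sum_{s,a}R_{c(s,a)}v(s,a)$, and $\Theta$ is the set of outputs. The formulation is *$\epsilon$-accurate* if, for every finite MDP, all outputs are probability measures and each member of either $\Theta$ or $\Lambda$ is within distance $\epsilon$, in $\mathsf W$, of a member of the other.

The discretized program of [9] is a local formulation. So is the occupation measure LP of any finite memory that is updated, possibly at random, from the observed costs. The definition also allows signed coefficients, semidefinite cones and any number of auxiliary variables.

## 3. State space augmentation

We store the augmenting variables on the circle $\mathbb T=\mathbb R/4\mathbb Z$. This section constructs a rounding operator that is compatible with every translation of the circle. It then shows how to turn a balance equation into a controller.

Let $\|h\|\in[0,2]$ be the distance from $h$ to $0$ in $\mathbb T$. On $\mathbb T^d$, we sum this over the coordinates. The folding map $f(y)=(\operatorname{dist}(y_i,2\mathbb Z))_{i\le d}$ is 1-Lipschitz from $\mathbb T^d$ to $[0,1]^d$ and fixes $[0,1]^d$.

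A trigonometric polynomial of degree at most $k$ is a linear combination of the functions $e^{\mathrm i\pi jh/2}$ with $|j|\le k$. A *kernel of degree $k\ge1$* is an even probability density $J$ on $\mathbb T$ of this form. Put $n=2k+1$ and $G=(4/n)\mathbb Z/4\mathbb Z$. Let $J_1$ be the convolution of $J$ with the uniform law on $[-2/n,2/n]$, and let $K=J*J_1$.

To round $X\in\mathbb T$, add noise with density $J$ and take the nearest point of $G$. The result has law

$$P_X(x)=\int_{x-2/n}^{x+2/n}J(u-X)\,du=\frac4nJ_1(x-X),\qquad x\in G.$$

For a finite measure $m$, put $Pm=\int P_X\,m(dX)$. On a product of circles, $P$ and the convolutions with $J$ and $K$ act independently on each coordinate.

We will use the following quadrature rule: the average of a trigonometric polynomial of degree less than $n$ over any translate of $G$ equals its average over $\mathbb T$.

**Lemma 3.1.** *For all $X,v\in\mathbb T$ and every finite measure $m$:*

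*(i) $\sum_{x}P_X(x)P_{x+v}=PP_{X+v}$;*

*(ii) $J*(Pm)=K*m$.*

*Both identities also hold on products of circles.*

*Proof.* If $\varphi$ has degree at most $k$, quadrature gives $\sum_xP_X(x)\varphi(x)=(J_1*\varphi)(X)$. Hence both sides of (i), evaluated at $x'$, equal $(4/n)(J_1*J_1)(x'-X-v)$. Taking $\varphi=J(u-\cdot)$ gives (ii) for a point mass, and integration gives it in general. The product case follows coordinate by coordinate. ∎

A directed edge $e=(e^-,e^+)$ joins adjacent grid points, and $\bar e$ denotes its midpoint. A *flow* is a nonnegative function $\sigma$ on directed edges. Its boundary is $\partial\sigma=\sum_e\sigma(e)(\delta_{e^+}-\delta_{e^-})$.

**Lemma 3.2.** *For each $k\ge1$ there is a kernel of degree $k$ with the following properties, where $\Delta=5/k$.*

*(i) $\mathbb E\|h\|^2\le\Delta^2$ if $h$ has density $J$ or $K$, or if $h=x-X$ with $x\sim P_X$.*

*(ii) For real $X,X'$, there is a flow with $\partial\sigma=P_{X'}-P_X$ and*

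$$\frac4n\sum_e\sigma(e)=|X'-X|,\qquad \frac4n\sum_e\sigma(e)\|\bar e\|\le|X'-X|\big(\max\{|X|,|X'|\}+\Delta\big).$$

*Proof.* (i) Take $J(h)$ proportional to $|\sum_{j=0}^ka_je^{\mathrm i\pi jh/2}|^2$, where $a_j=\sin\frac{(j+1)\pi}{k+2}$. We have $a_{-1}=a_{k+1}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos\frac\pi{k+2}$. Therefore the mean of $\cos(\pi h/2)$ under $J$ is $\cos\frac\pi{k+2}$. In each of the three cases, using quadrature for the third,

$$\mathbb E\cos\frac{\pi h}2\ge\cos^2\Big(\frac{\pi}{k+2}\Big)\frac{\sin(\pi/n)}{\pi/n}\ge1-\frac{\pi^2}{k^2}-\frac{\pi^2}{24k^2}.$$

Now use $\|h\|^2\le2(1-\cos(\pi h/2))$.

(ii) Suppose $X\le X'$; otherwise reverse all edges. Since

$$\frac{d}{d\xi}P_\xi(x)=J(x-2/n-\xi)-J(x+2/n-\xi),$$

the flow $\sigma(e)=\int_X^{X'}J(\bar e-\xi)\,d\xi$ on the positively oriented edges has the required boundary. Fix $\xi$. By quadrature, the weights $(4/n)J(\bar e-\xi)$ sum to one and give $\cos(\pi(\bar e-\xi)/2)$ the mean $\cos\frac{\pi}{k+2}$. As in (i), they give $\|\bar e-\xi\|$ a mean of at most $\Delta$. Integrating over $\xi$ proves both claims. ∎

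The next lemma is a form of the usual correspondence between occupation measures and policies. We state it so as to cover internal moves of a controller.

**Lemma 3.3.** *On a standard Borel space, let $m_0$ be a probability measure. For $i$ in a finite set of moves, let $m_i$ be a finite nonnegative measure, and let $\Gamma_i$ be a sub-Markov kernel of constant mass $1-q_i$. Suppose that*

$$m:=\sum_im_i=m_0+\sum_im_i\Gamma_i.$$

*Start a chain from $m_0$. At each step, choose move $i$ with probability $dm_i/dm$ and apply $\Gamma_i$, stopping with probability $q_i$. Let $\hat m_i(F)$ be the expected number of times that move $i$ is chosen from a point of $F$. Then the chain stops almost surely, and $\hat m_i\le m_i$, with equality whenever $q_i>0$.*

*Proof.* Let $\Gamma$ be the kernel of the chain. Iterating $m=m_0+m\Gamma$ gives $\sum_{j\ge0}m_0\Gamma^j\le m$. Thus $\hat m_i\le m_i$, and the expected number of moves is finite. The chain therefore stops almost surely, so $\sum_iq_i\hat m_i$ has mass one. Taking total masses in the hypothesis shows that $\sum_iq_im_i$ also has mass one. This forces the stated equalities. ∎

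## 4. Finite approximations

We first remove the horizon from the cost grid while keeping time exactly. We then compress time as well, and finally show that no further reduction of the width is possible.

**4.1. Discretization of the running cost.** Fix $T\ge1$ and any kernel $J$. The variables are nonnegative measures $\mu_t(s,a)$ on $G^d$ for $0\le t\le T$, subject to

$$\begin{aligned}\sum_aP\mu_0(s',a)&=\nu(s')PP_0,\\ \sum_aP\mu_{t+1}(s',a)&=\sum_{s,a}Q(s'|s,a)\sum_y\mu_t(s,a,y)P_{y+(1-\gamma)\gamma^tc(s,a)},\qquad t<T.\end{aligned} \tag{4.1}$$

The output is the image of $\sum_{s,a}\mu_T(s,a)$ under $f$. This is a local formulation of width $(T+1)n^d$. The essential difference from the LP of a rounded MDP is the operator $P$ on the left.

**Theorem 4.1.** *For every policy $\pi$ there is an output $\theta$ of (4.1), and for every output $\theta$ there is a policy $\pi$, such that some coupling of $X\sim\theta$ and $C^\pi$ satisfies*

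$$|X-C^\pi|\le d\gamma^T+\frac{6d}n+\sum_{j=1}^{5d}\|h_j\|. \tag{4.2}$$

*Here the $h_j$ are possibly dependent random variables, each with density $J$. With the kernel of Lemma 3.2, the formulation is $(d\gamma^T+3d\Delta)$-accurate.*

*Proof.* Given $\pi$, put $\mu_t(s,a)=\mathbb E[1\{s_t=s,a_t=a\}P_{y_t}]$. Lemma 3.1(i) gives (4.1). The output is the law of $f(\xi)$, where $\xi\sim P_{y_T}$. This involves just one rounding, so both bounds hold.

Conversely, take a feasible $\mu$ and convolve (4.1) with $J$. By Lemma 3.1(ii), the result is the hypothesis of Lemma 3.3 for the following chain on $\mathbb S\times\{0,\dots,T\}\times\mathbb T^d$. It starts with independent $s_0\sim\nu$ and $Y_0\sim K*P_0$. Move $(t,s,a,y)$ has measure $\mu_t(s,a,y)\,\delta_{(s,t)}\otimes(K*\delta_y)$. If $t<T$, the move plays $a$, observes the next state, increments $t$, and adds $(1-\gamma)\gamma^tc(s,a)$ to $Y$. If $t=T$, it stops.

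The chain defines a policy, which we continue arbitrarily after time $T$, and $Y_T=Y_0+y_T$. Let $\xi$ be the grid point in the final move. The equality in Lemma 3.3 shows that $f(\xi)\sim\theta$ and $Y_T-\xi\sim K$. Moreover,

$$|f(\xi)-C^\pi|\le d\gamma^T+\|Y_0\|+\|Y_T-\xi\|.$$

Under Lemma 3.2, the last two terms have means at most $2d\Delta$ and $d\Delta$. For a general kernel, in each coordinate they split, on an enlarged probability space, into five variables with density $J$ and three terms of size at most $2/n$. This gives (4.2). ∎

**4.2. Discretization of the discounting.** We now count only the first $L\ge1$ steps exactly. Afterwards we use a clock whose intended value is $\gamma^{(t-L)/2}$. The square root makes the effects of clock errors summable.

Use the kernels of Lemma 3.2, with degree $k$ for each cost coordinate and degree $k'\ge5$ for the clock. The clock grid $G'$ has $n'=2k'+1$ points, which we represent by real numbers $w\in(-2,2)$. Put

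$$z=\gamma^L,\qquad r=5/k',\qquad q=(1-\gamma)r,\qquad\alpha=1-\sqrt\gamma\le1-\gamma.$$

The augmenting space is the disjoint union of a *head* $\mathbb T^d\times\{0,\dots,L-1\}$ and a *tail* $\mathbb T^d\times\mathbb T$. Its *nodes* are the points whose circle coordinates lie on their grids. Rounding and convolution leave the integer label unchanged. The initial point $x_0$ is the head point $(0,0)$.

For real $w$, let $v_c(w)=((1-\gamma)zw^2c,\,-\alpha w)$. Define a linear map $\Phi_c$ on measures on the nodes as follows:

- A unit mass at the head node $(y,t)$, with $t<L-1$, goes to $\delta_{(y+(1-\gamma)\gamma^tc,\;t+1)}$.
- A unit mass at the head node $(y,L-1)$ goes to the tail measure $\delta_{y+(1-\gamma)\gamma^{L-1}c}\otimes P_1$.
- A unit mass at the tail node $x=(y,w)$ goes to $(1-q)\delta_{x+v_c(w)}$.

The tail step is not a single translation, so we allow a small correcting flow on the tail grid $G^d\times G'$. An edge in a cost direction has length $\ell(e)=4/n$. An edge in the clock direction has length $\ell(e)=(4/n')z(\|\bar e\|+r)$, where $\bar e$ is the clock coordinate of its midpoint.

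The variables are a nonnegative measure $\mu(s,a)$ on the nodes and a tail flow $\sigma(s,a)$. For each state $s'$ we impose

$$\sum_aP\mu(s',a)=\nu(s')PP_{x_0}+\sum_{s,a}Q(s'|s,a)\big[P\Phi_{c(s,a)}\mu(s,a)+\partial\sigma(s,a)\big]. \tag{4.3}$$

For each pair $(s,a)$ we impose one inequality, in which $(y,w)$ ranges over the tail nodes:

$$\frac{\sum_e\ell(e)\sigma(s,a,e)}{(1-\gamma)z}+\sum_{y,\;|w|>3/2}\mu(s,a,y,w)\le40dr\sum_{y,w}(|w|+r)\mu(s,a,y,w). \tag{4.4}$$

The output is

$$\theta=q\sum_{s,a,y,w}\mu(s,a,y,w)\,\delta_{f(y)}.$$

Inequality (4.4) defines a cone, so this is a local formulation of width $n^d(L+n')$. Summing (4.3) shows that each head layer has total mass one and that the tail has total mass $1/q$. Hence $\theta$ is a probability measure. The next two lemmas compare outputs with policies.

**Lemma 4.2.** *For every policy $\pi$, some output is within $d\Delta+dzr$ of the law of $C^\pi$.*

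*Proof.* We first examine one tail step. Let $X=(Y,W)$ with $W\in[0,1]$, and draw $x=(y,w)\sim P_X$. By Lemma 3.1(i),

$$(1-q)PP_{X+v_c(W)}-P\Phi_cP_X=(1-q)\,\mathbb E\big[P_{x+v_c(W)}-P_{x+v_c(w)}\big]. \tag{4.5}$$

Put $u=|w-W|$. Since $w-W\in(-3,2)$, we have $u\le3\|w-W\|$. Thus $\mathbb Eu\le3r$ and $\mathbb Eu^2\le9r^2$.

Apply Lemma 3.2(ii) to the difference inside the expectation, one coordinate at a time. The cost coordinates require a flow of length at most $d(1-\gamma)z\,u(2W+u)$. The clock moves a distance $\alpha u$ between $(1-\alpha)w$ and $w-\alpha W$. Both endpoints have absolute value at most $W+u$, so this requires length at most $z\alpha u(W+u+2r)$. After averaging, (4.5) equals $\partial\sigma_{X,c}$ for a flow satisfying

$$\frac{\sum_e\ell(e)\sigma_{X,c}(e)}{(1-\gamma)z}\le r\big[(6d+3)W+(9d+15)r\big].$$

Also $W\le\mathbb E|w|+r$ and $\Pr\{|w|>3/2\}\le\Pr\{\|w-W\|>1/2\}\le4r^2$. Since $15d+22\le40d$, the pair $(P_X,\sigma_{X,c})$ satisfies (4.4).

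Now follow $\pi$ and write $c_t=c(s_t,a_t)$. Let $X_t$ be the head point $(y_t,t)$ for $t<L$, and the tail point $(y_t,\gamma^{(t-L)/2})$ for $t\ge L$. Put

$$(\mu_t,\sigma_t)=\begin{cases}(P_{X_t},0),&t<L,\\(1-q)^{t-L}(P_{X_t},\sigma_{X_t,c_t}),&t\ge L.\end{cases}$$

On every trajectory, $P\mu_{t+1}=P\Phi_{c_t}\mu_t+\partial\sigma_t$. This follows from Lemma 3.1(i) for $t<L$ and from (4.5) for $t\ge L$. Therefore the geometrically convergent sums

$$(\mu(s,a),\sigma(s,a))=\sum_{t\ge0}\mathbb E\big[1\{s_t=s,a_t=a\}(\mu_t,\sigma_t)\big]$$

satisfy (4.3) and (4.4).

The output is the law of $f(\xi)$ with $\xi\sim P_{y_\tau}$, where $\tau$ is independent of the trajectory and $\Pr\{\tau=L+j\}=q(1-q)^j$ for $j\ge0$. The claim follows from Lemma 3.2(i) and

$$\mathbb E\gamma^\tau=\frac{zq}{1-\gamma+\gamma q}\le zr. \tag{4.6}$$

∎

**Lemma 4.3.** *Every feasible point of (4.3)–(4.4) defines a policy $\pi$ whose cost law is within $3d\Delta+\kappa zr$ of the output, where $\kappa=4\cdot10^5d^3$.*

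*Proof.* **Step 1: the policy.** Let $\bar\sigma(s',e)=\sum_{s,a}Q(s'|s,a)\sigma(s,a,e)$. Convolving (4.3) with $J$ gives

$$\begin{aligned}&\sum_aK*\mu(s',a)+\sum_e\bar\sigma(s',e)J*\delta_{e^-}\\&\quad=\nu(s')K*P_{x_0}+\sum_{s,a}Q(s'|s,a)K*\Phi_{c(s,a)}\mu(s,a)+\sum_e\bar\sigma(s',e)J*\delta_{e^+}.\end{aligned}$$

This is the hypothesis of Lemma 3.3 for a chain $(s,X)$ that starts from $\nu\otimes(K*P_{x_0})$ and has two kinds of moves.

- An *action move* $(s,a,x)$ has measure $\mu(s,a,x)\,\delta_s\otimes(K*\delta_x)$. It plays $a$ and observes the next state. In the head, it updates $X$ as in Theorem 4.1, and on leaving the head it draws an independent clock $W^{\rm in}\sim K*P_1$. If $x=(y,w)$ is a tail node, the move stops with probability $q$ and otherwise adds $v_{c(s,a)}(w)$ to $X$.
- An *internal move* $(s,e)$ has measure $\bar\sigma(s,e)\,\delta_s\otimes(J*\delta_{e^-})$. It adds $e^+-e^-$ to $X$ and takes no time in the MDP.

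The policy runs this chain and acts arbitrarily once it stops. Let $\tau$ be the MDP time of the last action move. It has the geometric law used in (4.6), and $\mathbb E(\tau-L+1)=1/q$.

For $L\le t\le\tau$, let $x_t=(\xi_t,w_t)$ be the node chosen at time $t$, and let $X_t=(Y_t,W_t)$ be the position from which it is chosen. All sums over $t$ below run from $L$ to $\tau$. The equality in Lemma 3.3 gives, for bounded measurable $\varphi$,

$$\mathbb E\sum_t\varphi(x_t,X_t-x_t)=\sum_{s,a}\sum_{x\text{ in the tail}}\mu(s,a,x)\int\varphi(x,h)K(h)\,dh. \tag{4.7}$$

Multiplying by $q$ gives $\mathbb E\varphi(x_\tau,X_\tau-x_\tau)$. In particular, $f(\xi_\tau)\sim\theta$ and $Y_\tau-\xi_\tau\sim K$.

**Step 2: reduction to the clock error.** Define the finite quantities

$$\begin{aligned}\mathcal E&=(1-\gamma)\,\mathbb E\sum_t|w_t^2-\gamma^{t-L}|,&\mathcal B&=(1-\gamma)r\,\mathbb E\sum_t(|w_t|+r),\\ \mathcal F&=(1-\gamma)\,\mathbb E\sum_t1\{|w_t|>3/2\},&\mathcal I&=z^{-1}\sum_{s,a,e}\ell(e)\sigma(s,a,e).\end{aligned}$$

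Summing (4.4) and using (4.7) gives $\mathcal I+\mathcal F\le40d\mathcal B$. Since $|w_t|\le\gamma^{(t-L)/2}+|w_t^2-\gamma^{t-L}|^{1/2}$, the Cauchy–Schwarz inequality gives

$$r\le\mathcal B\le3r+\sqrt{r\mathcal E}. \tag{4.8}$$

A tail action move adds $(1-\gamma)zw_t^2c_t$ to $Y$, whereas the true cost increment is $(1-\gamma)z\gamma^{t-L}c_t$. By Lemma 3.3, the internal moves shift $Y$ by an expected total of at most $z\mathcal I$. Adding the errors $Y_0$, $Y_\tau-\xi_\tau$ and $C^\pi-y_\tau$, we obtain

$$\mathbb E|f(\xi_\tau)-C^\pi|\le3d\Delta+z(d\mathcal E+\mathcal I+dr). \tag{4.9}$$

**Step 3: the clock error.** Write $W_t=w_t+h_t$ in $\mathbb T$, with $h_t\in(-2,2]$. An action move takes the clock to $\sqrt\gamma w_t+h_t$. Put

$$Z_t=\big|\,\|\sqrt\gamma w_t+h_t\|^2-\gamma\|w_t+h_t\|^2\big|.$$

If $|w_t|\le3/2$ and $|h_t|\le1/2$, both norms are ordinary absolute values, and expansion gives $Z_t\le2\alpha|h_t|(|w_t|+|h_t|)$. In all cases $Z_t\le12(1-\gamma)$, because $\|\cdot\|^2$ is 4-Lipschitz and bounded by 4. Hence

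$$Z_t\le(1-\gamma)\big(2|h_t||w_t|+50h_t^2+12\cdot1\{|w_t|>3/2\}\big).$$

By (4.7), $\mathbb E\sum_tZ_t\le50\mathcal B+12\mathcal F$.

Let $U$ be the sum of the absolute changes of $\|W\|^2$ over all internal moves. A move along a clock edge $e$, made at clock offset $h$ from $e^-$, contributes at most $(4/n')(2\|\bar e\|+4/n'+2\|h\|)$. The mean of this bound under $J$ is at most $3\ell(e)/z$. Lemma 3.3 thus gives $\mathbb EU\le3\mathcal I$. On entry to the tail,

$$\mathbb E\big|\|W^{\rm in}\|^2-1\big|\le3\,\mathbb E\|W^{\rm in}-1\|\le6r.$$

Let $g_t=|\|W_t\|^2-\gamma^{t-L}|$. For $t<\tau$, the quantity $g_{t+1}$ is at most $\gamma g_t+Z_t$ plus the contributions to $U$ between the two action moves. Summing yields

$$(1-\gamma)\sum_tg_t\le\big|\|W^{\rm in}\|^2-1\big|+\sum_tZ_t+U.$$

Finally, $|\|W_t\|^2-w_t^2|\le|h_t|(2|w_t|+|h_t|)$. By (4.7), replacing $\|W_t\|^2$ with $w_t^2$ adds at most $2\mathcal B$ to the expectation of the left side. Altogether,

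$$\mathcal E\le6r+52\mathcal B+12\mathcal F+3\mathcal I\le540d\mathcal B.$$

Substitution in (4.8) gives $\mathcal B\le3r+270dr+\mathcal B/2$, so $\mathcal B\le546dr$. The bounds $\mathcal E\le540d\mathcal B$ and $\mathcal I\le40d\mathcal B$ now turn (4.9) into the claim. ∎

We can now state the main approximation theorem.

**Theorem 4.4.** *For every $d\ge1$, $\gamma\in(0,1)$ and $\epsilon\in(0,1)$, the parameters of (4.3)–(4.4) can be chosen to give an $\epsilon$-accurate linear formulation of width*

$$N\le C_d\,\epsilon^{-d}D(\gamma,\epsilon)\le C_d\,\epsilon^{-d-1},$$

*where $C_d$ depends only on $d$. Besides the $N$ equations per state, it has at most $(2d+3)N$ nonnegative variables and one inequality per state-action pair.*

*Proof.* Let $L$ be the least positive integer with $(1-\gamma)\gamma^L\le\epsilon$. Take $k=\lceil30d/\epsilon\rceil$ and $k'=5+\lceil10\kappa z/\epsilon\rceil$. Lemmas 4.2 and 4.3 give accuracy $\epsilon$. The width is $(2k+1)^d(L+2k'+1)$. The definition (1.2) gives $D\ge1$ and $D\ge L-1+z/\epsilon$, which proves the bound. Each tail node has $2(d+1)$ outgoing edges, which gives the number of variables. ∎

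**Remark 4.5.** The dense blocks in (4.3) have sparse extended forms. On the grid, $P$ is a circular convolution. On the tail, $P\Phi_c$ is a composition of Fourier transforms, diagonal scalings, and a chirp transform for the map $w\mapsto\sqrt\gamma w$. The head is simpler. These maps have linear circuits of size $O(N\log N)$ [5]. With auxiliary variables for the gates, the LP has $O_d(N\log N)$ nonzero coefficients per state-action pair, plus $N$ per positive transition probability.

**4.3. Lower bounds.** The width in Theorem 4.4 is needed already for uncontrolled chains.

**Theorem 4.6.** *Let $1/2\le\gamma<1$ and $0<\epsilon\le10^{-3}$. Every $\epsilon$-accurate local formulation has width $N\ge c_d\,\epsilon^{-d}D(\gamma,\epsilon)$, where $c_d>0$ depends only on $d$.*

*Proof.* **Step 1: a family of histories.** Put $m=\lfloor1/(120\epsilon)\rfloor$, so that $m\ge8$ and $m\epsilon\ge1/240$. Let $z_1\in(1/4,1/2]$ be the largest power of $\gamma$ not exceeding $1/2$. While $z_j\ge2/m$, let $z_{j+1}$ be the largest power of $\gamma$ not exceeding $z_j-1/m$. Let $\mathcal Z$ be the nonempty set of those $z_j$ that are at least $2/m$.

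The terms $\min\{1,m(\gamma^t-\gamma^{t+1})\}$ with $z_j\ge\gamma^t>z_{j+1}$ sum to at most 2. So do the terms with $\gamma^t<2/m$. Therefore

$$4|\mathcal Z|\ge\sum_{t\ge0}\min\{1,mz_1(1-\gamma)\gamma^t\}\ge\frac{m\epsilon}4D(\gamma,\epsilon). \tag{4.10}$$

Let $\mathcal Y=\{j/(2m):0\le j<m\}^d$ and $\mathcal X=\mathcal Y\times\mathcal Z$. For $i=(y,z)\in\mathcal X$ with $z=\gamma^t$, take a path of $t$ states, each of cost $y/(1-z)\in[0,1]^d$. Let $\mathbf e_1$ be the first unit vector. If the path is followed by an absorbing state of cost $g\mathbf e_1$, the total cost is $y+zg\mathbf e_1$.

**Step 2: splicing.** Fix a finite set $\mathcal G\subset[0,1]$ within distance $\epsilon/2$ of every point of $[0,1]$. Consider the chain that traverses path $i$ and then enters an absorbing state with $g$ uniform on $\mathcal G$. By accuracy, its program has a feasible point; fix one. We omit cost subscripts on $A,B,R$.

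Let $p_i\in\mathbb R^N$ be the image under $B$ of the variable at the last path state. Let $\theta_i$ be the contribution of the path to the output. Multiplying the variables at the absorbing states by $|\mathcal G|$ gives cone elements $v_{i,g}$ with $(A-B)v_{i,g}=p_i$.

Let $\lambda,\lambda'$ be probability vectors on $\mathcal X$ with $\sum_i\lambda_ip_i=\sum_i\lambda'_ip_i$, and fix $g\in\mathcal G$. Form a chain that starts on path $i$ with probability $\lambda_i$, with all paths leading to one absorbing state of cost $g\mathbf e_1$. Scale the variables of path $i$ by $\lambda_i$, and put $\sum_i\lambda'_iv_{i,g}$ at the absorbing state. This satisfies (2.1).

The same absorbing variable is feasible when the initial distribution and the path variables use $\lambda'$. The two outputs differ by $\sum_i(\lambda_i-\lambda_i')\theta_i$. Each is within $\epsilon$ of the cost law of its chain. So for every real 1-Lipschitz $u$,

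$$\Big|\sum_{i=(y,z)}(\lambda_i-\lambda_i')\Big(u(y+zg\mathbf e_1)-\int u\,d\theta_i\Big)\Big|\le2\epsilon.$$

Subtract the same expression for $g'\in\mathcal G$. The function

$$\psi(y,z)=u(y+zg\mathbf e_1)-u(y+zg'\mathbf e_1)$$

then satisfies $|\sum_i(\lambda_i-\lambda_i')\psi(i)|\le4\epsilon$.

Give $\mathcal X$ the uniform probability measure. Let $V\subset L^2(\mathcal X)$ be spanned by the constant function and the $N$ coordinates of $i\mapsto p_i$. If $\varphi\perp V$ is real and nonzero, its normalized positive and negative parts are an admissible pair $\lambda,\lambda'$. Thus $|\langle\varphi,\psi\rangle|\le2\epsilon\|\varphi\|_1\le2\epsilon\|\varphi\|_2$, and so $\operatorname{dist}(\psi,V)\le2\epsilon$. By the choice of $\mathcal G$,

$$\operatorname{dist}(\psi,V)\le3\epsilon\qquad\text{for all }g,g'\in[0,1]. \tag{4.11}$$

**Step 3: the dimension of $V$.** We pass to complex scalars. Draw $\omega$ uniformly from $4\pi\{m,\dots,2m-1\}^d$. As $\omega$ varies, the functions $e^{\mathrm i\omega\cdot y}$ form an orthonormal basis of $L^2(\mathcal Y)$. Independently draw $g$ and $g'$, each distributed as the average of two independent uniform variables on $[0,1]$. Their characteristic function satisfies $|\chi(x)|\le16/x^2$. Put

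$$\Psi(y,z)=e^{\mathrm i\omega\cdot y}\big(e^{\mathrm i\omega_1zg}-e^{\mathrm i\omega_1zg'}\big).$$

Since $\omega_1z\ge8\pi$, we have $\mathbb E\|\Psi\|_2^2\ge1.9$. Applying (4.11) to the real and imaginary parts of $e^{\mathrm i\omega\cdot y}/(8\pi m)$ gives $\operatorname{dist}(\Psi,V)^2\le2(24\pi m\epsilon)^2<0.8$. The projection of $\Psi$ on $V$ thus has expected squared norm at least one.

For fixed $\omega$, the points $\omega_1z$ with $z\in\mathcal Z$ are $4\pi$-separated. The Hermitian matrix $(\chi(\omega_1(z-z')))_{z,z'}$ therefore has absolute row sums, and hence operator norm, at most $1+2\sum_{j\ge1}(\pi j)^{-2}=4/3$.

Let $\varphi\in L^2(\mathcal X)$ be a unit vector, with Fourier coefficients $\varphi_\omega(z)$ in the variable $y$. For independent copies $S,S'$ we have $\mathbb E|S-S'|^2\le2\mathbb E|S|^2$. Using this conditionally on $\omega$, and then Parseval's identity, gives

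$$\mathbb E|\langle\Psi,\varphi\rangle|^2\le\frac{8}{3|\mathcal Z|^2}\,\mathbb E_\omega\sum_z|\varphi_\omega(z)|^2=\frac8{3m^d|\mathcal Z|}.$$

Summing over an orthonormal basis of $V$ gives $N+1\ge\frac38m^d|\mathcal Z|$. Hence $N\ge m^d|\mathcal Z|/4$, and (4.10) completes the proof. ∎

The following result explains why Theorem 4.4 cannot have an almost sure error bound.

**Proposition 4.7.** *Let $d=1$. Suppose a local formulation of width $N$ is feasible for every finite Markov chain, and every output can be coupled with the true cost so that the two differ by at most $\epsilon$ almost surely. Then $\gamma^{N+1}\le2\epsilon$.*

*Proof.* Fix any $T\geq 1$. Take a path of $T$ states of cost one, started at its first state. Each state exits to its own absorbing state of cost zero with probability $1/2$, except that the last exits surely. Rescaling a feasible point gives cone elements $v_0,\dots,v_{T-1}$ and $v_1',\dots,v_T'$, and vectors $p_0=b,p_1,\dots,p_T$, such that

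$$Av_j=p_j,\qquad Bv_j=p_{j+1},\qquad(A-B)v_j'=p_j.$$

The elements $v_0,\dots,v_{T-1},v_T'$ are feasible for the path without early exits. Their output $\theta_T$ is therefore supported in $[1-\gamma^T-\epsilon,1]$.

We build a second path of states of cost one, giving each state initial mass one for now. Suppose the right side of (2.1) at the current state is a strictly positive combination of $p_0,\dots,p_j$. At the first state this holds with $j=0$. Let $j'\le T-1$ be the largest index for which $p_0,\dots,p_{j'}$ span the same space as $p_0,\dots,p_j$. A small perturbation of the coefficients expresses the same vector as a strictly positive combination of $p_0,\dots,p_{j'}$. Assign the corresponding combination of $v_0,\dots,v_{j'}$ to the current state.

If $j'<T-1$, append another state. Its right side is a strictly positive combination of $p_0,\dots,p_{j'+1}$, and these span a strictly larger space. Thus $j'=T-1$ is reached after $M\le N+1$ states. Close the path with an absorbing state of cost zero, using the corresponding combination of $v_1',\dots,v_T'$. Divide all initial masses and variables by $M$.

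The resulting output dominates a positive multiple of $\theta_T$, while the true cost is at most $1-\gamma^{N+1}$. Hence $1-\gamma^T-\epsilon\le1-\gamma^{N+1}+\epsilon$. Let $T\to\infty$. ∎

## 5. Optimization of risk functionals

The polytope $\Theta$ of Theorem 4.4 does not depend on the risk functional. We now use it in Problem (1.1), regarding $\rho$ as a function of the law.

**Corollary 5.1.** *Suppose $|\rho(\theta)-\rho(\theta')|\le\varpi(\mathsf W(\theta,\theta'))$ for a nondecreasing modulus of continuity $\varpi$. Let $\theta^*$ minimize $\rho$ over $\Theta$, and let $\pi$ be its policy from Lemma 4.3. Then*

$$|\rho(\theta^*)-\rho^*|\le\varpi(\epsilon),\qquad\rho(C^\pi)\le\rho^*+2\varpi(\epsilon).$$

*Proof.* Lemma 4.2 gives $\rho(\theta^*)\le\rho^*+\varpi(\epsilon)$. Lemma 4.3 gives $\rho^*\le\rho(C^\pi)\le\rho(\theta^*)+\varpi(\epsilon)$. ∎

By compactness, every weakly continuous $\rho$ has such a modulus. The objective may still be nonconvex, but the following two cases reduce to linear programming.

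**5.1. Expected utility risk functional.** If $u$ is 1-Lipschitz, then $\rho(\theta)=\int u\,d\theta$ is linear and $\varpi(\epsilon)=\epsilon$. One LP gives a $2\epsilon$-optimal policy. Neither convexity nor monotonicity of $u$ is needed.

**5.2. Conditional value-at-risk.** For $d=1$ and $\beta\in(0,1)$, the representation of [19] reads

$$\mathrm{CVaR}_\beta(\theta)=\min_\eta\Big\{\eta+\frac1{1-\beta}\int(y-\eta)_+\,\theta(dy)\Big\}.$$

Thus $\varpi(\epsilon)=\epsilon/(1-\beta)$. For $\theta\in\Theta$, the minimum is attained at a point of $f(G)$. Solving one LP for each of these $O(1/\epsilon)$ points finds a global minimizer over $\Theta$. This interchange of minimizations is the one used in [3].

## 6. Risk constrained optimization

We next minimize $\mathbb Eu_0(C^\pi)$, for a 1-Lipschitz $u_0$, under constraints on the distribution. In each case we assume that the original problem is feasible, and we denote its value by $\mathrm{OPT}$.

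**6.1. Stochastic dominance constraints.** Let $Y$ be a benchmark in $\mathbb R^d$ with finitely many values $y^j$. We require $\mathbb Eu(C^\pi)\le\mathbb Eu(Y)$ for all increasing convex $u$. For $d\ge2$, [9, Remark 6.12] relaxes dominance to a chosen family of utilities. Following the static formulations of [2], we use Strassen's theorem [23] instead. It states that the requirement holds if and only if some coupling satisfies $C^\pi\le\mathbb E[Y\mid C^\pi]$ coordinatewise.

Add to the LP a coupling $\vartheta(x,j)\ge0$ of $\theta$ and the law of $Y$, together with the linearly representable constraint

$$\sum_x\Big|\Big(\sum_j\vartheta(x,j)(x-y^j)\Big)_+\Big|\le\epsilon. \tag{6.1}$$

**Corollary 6.1.** *This LP is feasible. An optimal solution gives a policy with $\mathbb Eu_0(C^\pi)\le\mathrm{OPT}+2\epsilon$ and $\mathbb Eu(C^\pi)\le\mathbb Eu(Y)+2\epsilon$ for every increasing convex 1-Lipschitz $u$.*

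*Proof.* Let $C$ be the cost of a feasible policy. Couple it with $Y$ by Strassen's theorem and with $X\sim\theta$ by Lemma 4.2, making $X$ and $Y$ conditionally independent given $C$. Then $\mathbb E[Y|X]\ge\mathbb E[C|X]$. Hence $\mathbb E|(X-\mathbb E[Y|X])_+|\le\mathbb E|X-C|\le\epsilon$, which is (6.1). The LP value is therefore at most $\mathrm{OPT}+\epsilon$.

Conversely, (6.1) and Jensen's inequality give $\mathbb Eu(X)\le\mathbb Eu(\mathbb E[Y|X])+\epsilon\le\mathbb Eu(Y)+\epsilon$. Passing to the policy of Lemma 4.3 adds at most $\epsilon$ to each bound. ∎

**6.2. Chance constraints.** Consider finitely many constraints $\Pr\{C^\pi\in F_i\}\ge1-\beta_i$, for Borel sets $F_i$. Let $F^\eta$ be the closed $\eta$-neighborhood of $F$. A more concentrated kernel makes the dependence on the probability tolerance logarithmic.

**Corollary 6.2.** *Let $\eta,\zeta\in(0,1/2)$ and $d\gamma^T\le\eta/2$. There is a kernel with $n=O_d(\eta^{-1}\log(1/\zeta))$, independent of $T$, for which (4.1) is feasible together with the constraints $\theta(F_i^\eta)\ge1-\beta_i-\zeta$. Minimizing $\int u_0\,d\theta$ gives a policy with*

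$$\Pr\{C^\pi\in F_i^{2\eta}\}\ge1-\beta_i-2\zeta\quad\text{for all }i,\qquad\mathbb Eu_0(C^\pi)\le\mathrm{OPT}+2(\eta+d\zeta).$$

*Proof.* Let $M=\lceil92d/\eta\rceil$ and $p=\lceil\log_{12}(40d/\zeta)\rceil$. Take the generalized Jackson kernel [7], of degree $p(M-1)$, proportional to

$$\Big(\frac{\sin(M\pi h/4)}{M\sin(\pi h/4)}\Big)^{2p}.$$

This expression is at least $0.81^p$ when $\|h\|\le1/M$, and at most $(2/(M\|h\|))^{2p}$ everywhere. Integration gives $\Pr\{\|h\|>8/M\}\le8\cdot12^{-p}$.

Since $n\ge M$, a union bound in (4.2) gives $\Pr\{|X-C^\pi|>\eta\}\le\zeta$. In particular, $\mathbb E|X-C^\pi|\le\eta+d\zeta$. Apply these bounds once from policies to outputs and once from outputs to policies. ∎

## 7. Numerical illustration

We compare the number of cost grid points required by three error bounds. Let $d=1$, and allow an error of $\epsilon=0.01$ for truncation and the same for discretization. Nearest-point rounding uses about $T/(2\epsilon)$ points. The variance bound for unbiased rounding gives about $\sqrt T/(2\epsilon)$ points. Theorem 4.1 uses $2\lceil15/\epsilon\rceil+1$ points.

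| $\gamma$ | $T$ | Nearest-point | Unbiased | Theorem 4.1 |
|---|---|---|---|---|
| 0.9 | 44 | 2,200 | 332 | 3,001 |
| 0.99 | 459 | 22,950 | 1,072 | 3,001 |
| 0.999 | 4,603 | 230,150 | 3,393 | 3,001 |
| 0.9999 | 46,050 | 2,302,500 | 10,730 | 3,001 |

These are counts from the bounds, not solver experiments, and the gain appears at long horizons. We have not optimized the large constant $\kappa$, so the further compression of time in Theorem 4.4 is an asymptotic gain.

## 8. Conclusion

The achievable cost distributions of a discounted MDP admit an approximate linear description whose size stays bounded as the discount factor approaches one. Among local formulations, the optimal width has order $\epsilon^{-d}D(\gamma,\epsilon)$. For a single cost this is at most order $\epsilon^{-2}$, compared with order $T^2/\epsilon$ in [9].

Classical aggregation and relaxation of occupation measure programs [8] gives asymptotic convergence. Here the rate comes from an exact relation: after smoothing, every feasible point solves the balance equation of a controller with real-valued memory. Our lower bound does not cover programs that use global information about the transition kernel, and we leave their minimal size open.
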